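# PREDICTING THE SIGN ACCORD ALGORITHM IS PSPACE-COMPLETE IN RANK ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohn's sign accord algorithm for the equation $Ax+B|x|=b$ ends with a solution, with a singular matrix $S$ satisfying $|S-A|\le|B|$, or with the bare statement that such a matrix exists. It is shown that, for rational data and exact arithmetic, predicting any one of these outcomes is PSPACE-complete. This holds even if $A=I$, $B$ has rank one and the equation is solvable, although such an equation can be solved by sorting. For regular data of the same form the outcome is certain, but the number of steps can be exponential and is #P-hard to compute.

## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Solvability of the absolute value equation

$$Ax+B|x|=b \tag{1.1}$$

is NP-hard to decide (Mangasarian [9]; see [8] for a survey). Rohn's sign accord algorithm [12] accepts arbitrary data and stops with one of three outcomes:

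- **(a)** a solution of (1.1);
- **(b)** a singular matrix in the interval matrix $[A-|B|,A+|B|]$;
- **(c)** the statement that such a matrix exists, without the matrix.

Fig. 1.1 gives its control flow. We omit the rank-one updates and the construction of the singular matrix, and we write the pivot test as a ratio of determinants, using [12, (3.4)].

```
if A is singular, stop with (b)
z = sgn(A^{-1} b);  p = 0
if A + B T_z is singular, stop with (b)
loop
    x = (A + B T_z)^{-1} b
    if z_j x_j >= 0 for all j, stop with (a)
    k = least j with z_j x_j < 0;  z' = z with z_k reversed
    if det(A + B T_z') / det(A + B T_z) <= 0, stop with (b)
    p_k = p_k + 1
    if p_k > 2^(n-k), stop with (c)
    z = z'
end
```

FIG. 1.1. *Control flow of the sign accord algorithm.*

If the interval matrix is *regular*, meaning that it contains no singular matrix, the outcome is always (a). Otherwise the algorithm may succeed, or it may give up on a solvable equation [12, Comment 2]. We ask whether one can tell in advance which of these will happen.

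Our main result (Theorem 3.1) is that this question is PSPACE-complete already for $A=I$ and $B=uv^T$. The equation itself is then easy. Its solutions are the vectors $b-su$ with $s=v^T|b-su|$, and this scalar equation is solved by sorting its at most $n$ breakpoints. The rank cannot be lowered, since for $B=0$ no sign is ever reversed. Section 2 prepares the proof. Section 4 shows that regularity does not make the algorithm fast in rank one.

The selection rule in Fig. 1.1 is Murty's least-index rule [10], for which Murty [11] and Fathi [5] gave exponential examples without a restriction on the rank. Chen and Xia [2] study a different selection rule. The work closest to ours concerns other pivoting methods. Goldberg, Papadimitriou and Savani [7] proved PSPACE-completeness for the equilibria found by the Lemke–Howson algorithm. Adler, Papadimitriou and Rubinstein [1] and Fearnley and Savani [6] did so for paths of the simplex method. Disser and Skutella [3] made an exponential run enumerate subset sums, an idea that we also use. In contrast to these constructions, all our iterates lie on one straight line.

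We use the following notation. Absolute values and inequalities are entrywise. $T_z$ is the diagonal matrix with diagonal $z$, and $\operatorname{sgn}0=1$. A *step* is one reversal of a sign. In complexity statements, data are rational numbers written in binary and arithmetic is exact.

## 2. Auxiliary results

We first describe the algorithm in terms of one real variable.

**Definition.** A *kink system* $\mathcal K$ consists of an affine function $\ell(s)$ and an ordered list of *kinks* $j=1,\dots,q$. Kink $j$ has a *knot* $t_j\in\mathbb R$, a *mass* $m_j\in\mathbb R$ and a side $\varepsilon_j=\pm1$. It is a *right kink* if $\varepsilon_j=1$ and a *left kink* otherwise. The *function of* $\mathcal K$ is the continuous function

$$f(s)=\ell(s)+\sum_{j:\ \varepsilon_j(s-t_j)>0}m_j(s-t_j).$$

A *state* is a set $Z$ of kinks, which are said to be *on*. Its *line* is

$$\ell_Z(s)=\ell(s)+\sum_{j\in Z}m_j(s-t_j),$$

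and its *position* is the zero of this line. Kink $j$ is *discordant at* $s$ if it is on and $\varepsilon_j(s-t_j)<0$, or off and $\varepsilon_j(s-t_j)>0$.

If no kink is discordant at $s$, then $\ell_Z(s)=f(s)$. To the left of all knots, the only state with no discordant kink is the set of left kinks. We call it the *left state*, and define the *right state* likewise.

**Definition.** A *run* repeatedly switches the first kink that is discordant at the current position, and ends when there is none. It is *orderly* if

- **(O1)** the lines of all its states have positive slope;
- **(O2)** between any two switches of the same kink, some later kink of the list is switched.

Condition (O2) is the property derived from regularity in [12]. As shown there, it implies by downward induction that kink $j$ is switched at most

$$1+\sum_{i>j}2^{q-i}=2^{q-j} \tag{2.1}$$

times.

**PROPOSITION 2.1.** *Let $\mathcal K$ satisfy $\alpha:=\ell'+\frac12\sum_jm_j\ne0$, let $s_0$ be different from all knots, and let $L>0$. Put $\beta=\ell(s_0)+\frac12\sum_jm_j(s_0-t_j)$. Number $n=q+1$ coordinates by $0,1,\dots,q$, and define $A=I$, $B=uv^T$ and $b$ by*

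$$u_0=0,\quad v_0=\frac{\beta}{\alpha L},\quad b_0=L,\qquad u_j=1,\quad v_j=\frac{\varepsilon_jm_j}{2\alpha},\quad b_j=s_0-t_j\quad(j\ge1).$$

*Then:*

*(i) the solutions of (1.1) are given by $x_0=L$, $x_j=s-t_j$, where $f(s)=0$;*

*(ii) until it stops, the algorithm follows the run of $\mathcal K$ from the state with no discordant kink at $s_0$, and its determinant ratio is the slope of the new line divided by that of the old one;*

*(iii) as long as this run is orderly, neither (b) nor (c) occurs.*

*Proof.* Every iterate and every solution has $x_0=L$, so $z_0=1$ throughout. Associate with $z$ the state $Z=\{j\ge1: z_j=\varepsilon_j\}$. The system $(I+BT_z)x=b$ says that $x_j=s-t_j$ for $j\ge1$, where $s=s_0-v^TT_zx$. Multiplied by $\alpha$, the last equation becomes

$$0=\alpha(s-s_0)+\beta+\tfrac12\sum_j\varepsilon_jz_jm_j(s-t_j)=\ell_Z(s).$$

Also $\det(I+BT_z)=1+v^TT_zu=\ell_Z'/\alpha$, and $z_jx_j<0$ holds exactly when kink $j$ is discordant at $s$. The initial signs are $z_j=\operatorname{sgn}(s_0-t_j)$. This proves (i) and (ii). Assertion (iii) follows from (O1) and (2.1). $\square$

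Suppose that further kinks, called *upper*, are appended to the list of $\mathcal K$. Let $\tau(s)$ be the sum of the terms $m(s-t)$ of those upper kinks that are currently on. A run of the enlarged system alternates between *phases*, which are runs of $\mathcal K$ with $\ell$ replaced by $\ell+\tau$, and single switches of the first discordant upper kink. It is orderly provided that all its phases are orderly and its upper switches satisfy (O2).

The next statement is the scalar case of the termination argument of [10], [12].

**PROPOSITION 2.2.** *If all lines of a kink system have positive slope, then each run is orderly and ends at the unique zero of $f$.*

*Proof.* The function $f$ is strictly increasing and onto. We use induction on $q$, the case $q=0$ being trivial. Regard kink $q$ as upper. The first phase is orderly and ends at the zero of an increasing function $g$. If kink $q$ is discordant there, it is switched, and the second phase ends at the zero of the increasing function $g(s)\pm m_q(s-t_q)$. The two functions agree at $t_q$, so their zeros lie on the same side of $t_q$. Hence kink $q$ is no longer discordant. $\square$

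Call a phase *steep* if the slope of $\tau$ exceeds the absolute values of the slopes of all lines of $\mathcal K$.

**COROLLARY 2.3.** *A steep phase is orderly, whatever its initial state. It ends to the right of a point $t$ if $f(t)+\tau(t)<0$, and to the left of $t$ if $f(t)+\tau(t)>0$.*

## 3. The outcome of the algorithm

We can now state the main result.

**THEOREM 3.1.** *For each of the outcomes (a), (b), (c), it is PSPACE-complete to decide whether the sign accord algorithm ends with that outcome on given rational data. This remains true for solvable equations with $A=I$ and $\operatorname{rank}B=1$.*

*For equations of this form on which the algorithm is guaranteed to return a solution, it is PSPACE-hard to decide whether the last entry of that solution is negative.*

**Comment 1.** The proof uses a kink system as a subroutine. Started in its left state, the system reports a truth value by ending at a negative or at a positive position. Upper kinks control it in two ways. A steep $\tau$ drags it back to its left state. When the large terms of $\tau$ cancel exactly, it runs again, and the small remainder serves as a new argument. Two calls of the same subroutine evaluate one quantifier.

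**Comment 2.** Rohn [13] later replaced the counters by a test that stops at the first violation of (O2) and always yields a singular matrix. The hardness of predicting (a), and the last assertion of the theorem, hold for that version too. The runs in parts 4.1 and 4.3 below never violate (O2).

**Comment 3.** The numbers constructed have polynomially many digits, but their magnitudes vary exponentially. Nothing is claimed about small integer data or floating-point arithmetic.

*Proof.* We proceed in four parts.

**1. Membership in PSPACE.** To simulate Fig. 1.1 it suffices to store $z$ and the counters, each of which is at most $2^n$. The vector $x$ and the determinants can be recomputed from $z$ in polynomial time.

**2. Testers.** For a kink system $\mathcal K$, let $\mathcal K_\theta$ be the system with $\ell(s)$ replaced by $\ell(s)+\theta s$, and let $f_\theta$ be its function. Let $P$ be a predicate on the integers, and let $N\ge0$ and $6\le r\le R-2$ be integers.

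We call $\mathcal K$ an $(N,r,R)$*-tester for* $P$ if its knots lie in $[-R,R]$, none lies in $(-r,-5)\cup(5,r)$, and the following hold for every integer $\theta$ with $|\theta|\le N$.

- **(T1)** The function $f_\theta$ is positive on $[-r,-5]$ and negative on $[5,r]$, and it has positive slope on both intervals.
- **(T2)** $f_\theta(-R-1)<0$.
- **(T3)** The run of $\mathcal K_\theta$ from the left state is orderly. It ends in $(r,R+1)$ if $P(\theta)$ is true, and in $(-R-1,-r)$ otherwise.

For any system with knots in $[-R,R]$ we put

$$w=(2R+3)\Big(N+|\ell'|+|\ell(0)|+\sum_j|m_j|\Big),\qquad \Lambda=w+1. \tag{3.1}$$

For $|\theta|\le N$, the slopes of all lines of $\mathcal K_\theta$, and their values on $[-R-3,R+3]$, are at most $w$ in absolute value. Thus a phase with $\tau'\ge\Lambda$ is steep. We locate its end by Corollary 2.3, using points $t$ of this interval. *If $|\tau(t)|\ge\Lambda$, the sign of $\tau(t)$ decides. If $\tau(t)=0$, the sign of $f_\theta(t)$ decides.*

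**2.1. Equality.** *For $N\ge1$ and $r\ge6$ there is an $(N,r,r+2)$-tester with four kinks for the predicate $\theta=0$.*

Begin with $\ell(s)=\frac12s-2$ and one left kink with knot $-5$ and mass $6N$. Let $g_\theta$ be the function of this system with parameter $\theta$. Its left state has positive slope, and

$$g_\theta(-5)=-5\theta-\tfrac92,\qquad g_\theta(-6)=-6\theta-5-6N<0.$$

In particular $g_\theta<0$ on $(-\infty,-6]$. If $\theta<0$, the run from the left state ends at once, in $(-6,-5)$. If $\theta\ge0$, the kink is switched off, the slope becomes $\theta+\frac12$, and the run ends at $4/(2\theta+1)$. So the run is orderly, and it ends at $4$ if $\theta=0$ and in $(-6,2)$ otherwise.

Take $\Lambda$ from (3.1) with $R=r+2$, put $\mu=(2r+2)\Lambda$, and append three right kinks.

| kink | 2 | 3 | 4 |
|---|---|---|---|
| knot | $3$ | $2$ | $-r-1$ |
| mass | $\mu(r-1)$ | $-\mu(r-2)$ | $\Lambda$ |

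The terms of kinks 2 and 3 add up to $\mu(s-r-1)$.

If $\theta\ne0$, only kink 4 is discordant after the first phase. It is switched on. Since $g_\theta(-r-1)<0$, the next phase ends in $(-r-1,-r)$, and so does the run.

If $\theta=0$, kink 2 is switched on, and the next phase ends to the right of $3$ because $g_0(3)<0$. Then kink 3 is switched on, and the phase ends to the right of $r$. Finally kink 4 is switched on, giving

$$\tau(s)=\mu(s-r-1)+\Lambda(s+r+1). \tag{3.2}$$

Here $\tau(r)=-\Lambda$ and $\tau(r+1)>\Lambda$, so the run ends in $(r,r+1)$. All phases after the first are steep, which proves (T3).

On $[-r,-5]$ the new function is $g_\theta(s)+\Lambda(s+r+1)$, and on $[5,r]$ it is $g_\theta$ plus (3.2). This gives (T1). At $-r-3$ it equals $g_\theta$, which gives (T2).

**2.2. Restart.** Let $\mathcal K$ be an $(N,r,R)$-tester, let $0\le y\le R+1$ be an integer, and put $d=y+R+3$. The *restart triple at* $y$ consists of the following upper kinks, in this order.

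| kink | $W$ | $V_1$ | $V_2$ |
|---|---|---|---|
| side | left | right | right |
| knot | $-R-1$ | $y$ | $y+1$ |
| mass | $d\Lambda$ | $d\Lambda$ | $-(d-1)\Lambda$ |

The terms of $V_1$ and $V_2$ add up to $\Lambda(s+R+2)$. Suppose that these two are on, $W$ is off, and $\mathcal K_\theta$, with $|\theta|\le N$, is in any state. The next four phases are as follows.

| upper kinks on | slope of $\tau$ | $\tau(-R-1)$ | next switch |
|---|---|---|---|
| $V_1,V_2$ | $\Lambda$ | $\Lambda$ | $W$ on |
| $W,V_1,V_2$ | $(d+1)\Lambda$ | $\Lambda$ | $V_1$ off |
| $W,V_2$ | $\Lambda$ | $(d-1)^2\Lambda$ | $V_2$ off |
| $W$ | $d\Lambda$ | $0$ | $W$ off |

Indeed, all four are steep, and the first three end to the left of $-R-1$. By (T2) and $\tau(-R)\ge\Lambda$, the fourth ends in $(-R-1,-R)$, so it leaves $\mathcal K$ in its left state. Consequently, *after the upper switches $W,V_1,V_2,W$, the next phase is the run described in (T3).*

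**2.3. Negation.** *From an $(N,r,R)$-tester for $P$ one obtains, with three more kinks, an $(N,r,R+2)$-tester for $\neg P$.*

Append the restart triple at $y=R+1$ and start in the right state. After the four switches of part 2.2, the run in (T3) takes place. It ends in $(-R-1,R+1)$, where no upper kink is discordant. The whole run is orderly. The function of the system is unchanged on $[-R-1,R+1]$ and is positive at $R+3$.

Now reflect the system: replace $\ell(s)$ by $-\ell(-s)$, negate the knots, exchange the sides, and keep the masses. Every line $\ell_Z(s)$ becomes $-\ell_Z(-s)$, and the term $\theta s$ is unchanged. Thus slopes are preserved, positions are negated, and the right state becomes the left state. Conditions (T1)–(T3) follow for $\neg P$.

We note for later use that both the left state and the right state of the new tester have slope at least $\Lambda-w>0$.

**2.4. Conjunction.** *Let $r\ge8$, and let $h$ be an integer with $|h|\le N$. From an $(N,r,R)$-tester for $P$ one obtains, with seven more kinks, an $(N-|h|,r-2,R+1)$-tester for $P(\theta)\wedge P(\theta+h)$.*

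Append, in this order, the kinks

$$J,\ W,\ V_1,\ V_2,\ U_1,\ U_2,\ U_3. \tag{3.3}$$

Here $W,V_1,V_2$ is the restart triple at $y=r+1$. With $M=d\Lambda$, the others are the following right kinks.

| kink | $J$ | $U_1$ | $U_2$ | $U_3$ |
|---|---|---|---|---|
| knot | $r$ | $-r+2$ | $-r$ | $-r+1$ |
| mass | $3M$ | $-M$ | $-M-h(r-1)$ | $2M+hr$ |

The terms of $U_1,U_2,U_3$ add up to $hs$. Since $|h|(r-1)\le w<M$, the mass of $U_2$ lies in $[-2M,0]$.

The new knots are placed as the definition requires. The new function equals $f_{\theta+h}$ on $[-r+2,r]$, and at $-R-2$ it equals $f_\theta(-R-2)-M<0$. This gives (T1) and (T2). For (T3), we follow the run from the left state.

*First call.* Initially $W$ is the only upper kink that is on. As in the last row of the table in part 2.2, it is switched off, and $\mathcal K_\theta$ runs from its left state. If $P(\theta)$ is false, this phase ends in $(-R-1,-r)$. No upper kink is discordant there, and the run is over.

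*Passage to the second call.* If $P(\theta)$ is true, the phase ends to the right of $r$, and $J$ is switched on. Now $\tau(s)=3M(s-r)$ and $f_\theta(r)<0$, so the next phase ends in $(r,r+1)$. The first discordant upper kink is $U_1$, which is switched on. Four steep phases follow, each ending to the right of $r+2$.

| upper kinks on | slope of $\tau$ | $\tau(r+2)$ | next switch |
|---|---|---|---|
| $J,U_1$ | $2M$ | $(6-2r)M$ | $V_1$ on |
| $J,V_1,U_1$ | $3M$ | $(7-2r)M$ | $V_2$ on |
| $J,V_1,V_2,U_1$ | $2M+\Lambda$ | $(7-2r)M$ | $U_2$ on |
| $J,V_1,V_2,U_1,U_2$ | $\ge\Lambda$ | $\le(7-2r)M$ | $U_3$ on |

From now on we move the term $hs$ from $\tau$ into the lower system, which becomes $\mathcal K_{\theta+h}$. What remains is

$$\tau(s)=3M(s-r)+\Lambda(s+R+2).$$

This phase is steep and $\tau(r)\ge\Lambda$. It therefore ends to the left of $r$, and $J$ is switched off.

Part 2.2 now applies. Its four phases end to the left of $-R$, so $J$ is not discordant. The kinks $U_i$ are not selected, because they come after the triple in (3.3).

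*Second call.* Next, $\mathcal K_{\theta+h}$ runs from its left state. If $P(\theta+h)$ is true, $J$ is switched on, and as before the next phase ends in $(r,r+1)$. This time the $U_i$ are on, so the run is over.

If $P(\theta+h)$ is false, the call ends in $(-R-1,-r)$, and the first discordant upper kink is $U_1$. Switching it off gives $\tau(s)=M(s+r-2)$. Since $f_{\theta+h}(-r+2)>0$ by (T1), and $\tau(-r+1)=-M$, the next phase ends in $(-r+1,-r+2)$. No upper kink is discordant there, and the run is over.

In each case the run ends in the required interval, and all its phases are orderly. If the kinks (3.3) are numbered $1,\dots,7$, the sequence of upper switches is either the single switch $2$, or

$$2,1,5,3,4,6,7,1,2,3,4,2\quad\text{followed by $1$ or by $5$.}$$

These sequences satisfy (O2), which proves (T3).

**3. Reduction.** Consider sentences

$$\mathsf Q_1\sigma_1\cdots\mathsf Q_\nu\sigma_\nu:\quad h_0+\sum_{i=1}^\nu h_i\sigma_i=0, \tag{3.4}$$

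where $\mathsf Q_i\in\{\forall,\exists\}$, $\sigma_i\in\{0,1\}$, and the $h_i$ are integers. Deciding their truth is PSPACE-hard (cf. [15]). We recall the reduction from quantified Boolean formulas in 3-CNF [14]. The number $\lambda_c$ of true literals in clause $c$ is an affine function of the variables. Add two innermost existential bits $\sigma_c',\sigma_c''$ for each clause and require

$$\sum_c4^c(\lambda_c+\sigma_c'+\sigma_c''-3)=0.$$

Each bracket lies in $[-3,2]$, so the sum vanishes only if all brackets do. This can be achieved exactly when all clauses are satisfied.

Given (3.4), start from the tester of part 2.1 with $N=1+\sum_{i=0}^\nu|h_i|$ and $r=2\nu+6$. For $i=\nu,\dots,1$, replace the current predicate $P(\theta)$ by

$$P(\theta)\wedge P(\theta+h_i)\quad\text{if }\mathsf Q_i=\forall,\qquad \neg\big(\neg P(\theta)\wedge\neg P(\theta+h_i)\big)\quad\text{if }\mathsf Q_i=\exists.$$

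Negate once more and fix $\theta=h_0$. We obtain a system $\mathcal K^*$, with function $f^*$, for which (T1) and (T2) hold with $r=6$. Its run from the left state is orderly. *It ends to the left of $-6$ if (3.4) is true, and to the right of $6$ if (3.4) is false.*

There are $O(\nu)$ constructions, $O(\nu)$ kinks, and $R=O(\nu)$. Each construction multiplies $w$ by at most a fixed polynomial in $R$, and all numbers are multiples of $\frac12$. Hence $\mathcal K^*$ is computed in polynomial time.

**4. The last kink.** Take $w$ and $\Lambda$ from (3.1) for the final tester. Append to $\mathcal K^*$ one right kink $E$ with knot $-5$ and mass $\kappa\Lambda$, where $\kappa\in\{-2,0,2\}$.

The number $\alpha$ of Proposition 2.1 is the mean of the slopes of the left and right states. For $\mathcal K^*$ it lies in $(0,w]$, by the last remark of part 2.3. The kink $E$ changes it by $0$ or $\pm\Lambda$, so it remains nonzero.

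Apply Proposition 2.1 with $s_0=-R-1$ and $L=1$. This gives an equation with $A=I$ and $\operatorname{rank}B=1$ on which the algorithm starts in the left state. The equation is solvable, because $f^*(-R-1)<0<f^*(-5)$ and $E$ does not change the function to the left of $-5$.

If (3.4) is true, $E$ is not discordant after the first phase. The outcome is then (a), and the last entry $s+5$ of the solution is negative. If (3.4) is false, $E$ is selected after the first phase, and there are three cases.

**4.1. Case $\kappa=-2$.** Switching $E$ on would give a slope of at most $w-2\Lambda<0$. The outcome is (b).

**4.2. Case $\kappa=2$.** The kink $E$ is switched on and a steep phase follows. Since $f^*(-5)>0$ and $\tau(-6)=-2\Lambda$, it ends in $(-6,-5)$. The run is orderly up to this point, and $E$ is selected again. By (T1), switching it off would leave a positive slope, so the determinant test is passed. But $E$ is the last coordinate, and its counter now exceeds $2^0$. The outcome is (c).

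**4.3. Case $\kappa=0$.** Switching $E$ on does not change the position. The outcome is (a), and the last entry of the solution is positive.

Since PSPACE is closed under complementation, part 4.1 proves hardness for (a) and (b), and part 4.2 proves it for (c). Part 4.3 proves the last assertion. $\square$

## 4. The regular case

For regular data the algorithm returns the unique solution [12, Proposition 4.2], so in rank one its output is easy to predict. Its running time is not. Note that $[I-|uv^T|,I+|uv^T|]$ is regular whenever $|v|^T|u|<1$, because this number is the spectral radius of $|uv^T|$.

**THEOREM 4.1.** *Consider equations with $A=I$, $\operatorname{rank}B=1$ and $[A-|B|,A+|B|]$ regular.*

*(i) For every even $n\ge4$ there is such an equation on which the algorithm makes $3\cdot2^{n/2}-n-3$ steps. The entries of $B$ can be taken arbitrarily small.*

*(ii) Computing the number of steps on such equations is #P-hard.*

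*Proof.* Let $h_1,\dots,h_\nu$ be positive integers, let $K\ge0$ be an integer, and put

$$\chi=\#\Big\{\sigma\in\{0,1\}^\nu:\ \sum_ih_i\sigma_i\le K\Big\}.$$

Computing $\chi$ is #P-hard (see [4]).

Choose an integer $D>\nu$. Put $N=K+1+\sum_ih_i$ and $t_i=(4D)^iN$ for $0\le i\le\nu$. Let $\ell(s)=s$, and take right kinks in the order $H,F_1,G_1,\dots,F_\nu,G_\nu$.

| kink | $H$ | $F_i$ | $G_i$ |
|---|---|---|---|
| knot | $K+\frac12$ | $t_i$ | $t_i+Dh_i$ |
| mass | $0$ | $-1/D$ | $1/D$ |

Apply Proposition 2.1 with $s_0$ to the right of all knots, so that all kinks are initially on. Here $n=2\nu+2$, $\alpha=1$ and $|v|^T|u|=\nu/D<1$. Thus the interval matrix is regular and all slopes are positive. Large $D$ and $L$ make $B$ arbitrarily small.

The kink $H$ does not affect positions, and we ignore it for the moment. Call a state *balanced* if in each pair $F_i,G_i$ both kinks are on ($\sigma_i=1$) or both are off ($\sigma_i=0$). Its position is then $\sum_ih_i\sigma_i<N$.

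Suppose that the first $i$ pairs are on and the later pairs are held fixed and balanced. We claim that the run on the first $i$ pairs has the following properties:

- it ends with these pairs off, after $a_i=2^{i+2}-2i-4$ switches;
- it visits each of their $2^i$ balanced states exactly once;
- all its other positions exceed $N$.

This is trivial for $i=0$. For $i\ge1$, the run begins with the run on the first $i-1$ pairs, after which $F_i$ is switched off.

Consider any state in which $F_i$ is off, $G_i$ is on, and the other pairs are balanced, except possibly one pair $j<i$ in which only $F_j$ is on. At $s=2t_{i-1}$ its line has value at most

$$2t_{i-1}+\frac{2t_{i-1}-t_i}{D}=t_{i-1}\Big(\frac2D-2\Big)<0.$$

So its position exceeds $2t_{i-1}$, and hence exceeds $N$ and all earlier knots. The $2(i-1)$ earlier kinks are therefore switched on one after another.

The line is then positive at $t_i$, so $F_i$ is not discordant and $G_i$ is switched off. The run on the first $i-1$ pairs is now repeated with $\sigma_i=0$. This gives $a_i=2a_{i-1}+2i$ and proves the claim.

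Two balanced states are never consecutive. Hence $H$ is switched off at each of the $\chi$ balanced states of position at most $K$. Each time it is switched on again at the following state, except at the final state $\sigma=0$. The total number of steps is

$$2^{\nu+2}-2\nu-5+2\chi.$$

This proves (ii). Taking $K=\sum_ih_i$ gives $\chi=2^\nu$ and proves (i). $\square$

The counters in Fig. 1.1 allow $2^n-1$ steps. For regular data of rank one, the base is strictly smaller.

**PROPOSITION 4.2.** *If $[A-|B|,A+|B|]$ is regular and $\operatorname{rank}B=1$, the algorithm makes fewer than $7^{\lceil n/3\rceil}$ steps.*

*Proof.* Write $B=uv^T$, $c=A^{-1}u$ and $\bar x=A^{-1}b$. Each iterate is $\bar x-sc$, where $s$ is the zero of the line $s-v^TT_z(\bar x-sc)$. The slope of this line is $\det(A+BT_z)/\det A$, which is positive by regularity. Coordinates with $c_j=0$ are never selected, and the others act as kinks with knots $\bar x_j/c_j$. So the algorithm follows a run to which Proposition 2.2 applies.

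Regard the last three kinks as upper and number them $1,2,3$. By (O2) there are at most seven upper switches, and seven only for the sequence $1,2,1,3,1,2,1$. Suppose that this sequence occurs, and let $s_0,\dots,s_7$ be the ends of the phases.

As in Proposition 2.2, the phases before and after a switch end strictly on the same side of its knot. Hence $s_1$ and $s_2$ lie on opposite sides of $t_1$ but on the same side of $t_2$. It follows that $t_1$ lies on that side of $t_2$. The same argument applies to $s_5$ and $s_6$. These lie on the other side of $t_2$, because kink 2 is switched back, and we have a contradiction.

Thus there are at most seven phases. A run with at most two kinks has at most four states, so induction bounds the number of states by $7^{\lceil n/3\rceil}$. $\square$

The worst-case growth rate for regular data of rank one therefore lies between $\sqrt2$ and $\sqrt[3]{7}$. We have not determined its exact value.
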